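# A short proof of consistency and rate of convergence for smoothing splines under random right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\in[0,1]^d$ have an arbitrary distribution, and let a bounded response $Y$ be right censored by a variable independent of $(X,Y)$. Dippon and Winter (2006) showed that smoothing splines fitted to Kaplan–Meier transformed data are strongly consistent and attain the optimal $\mathcal L_2$ rate up to a logarithmic factor.

We derive both results from one Gaussian integral and one telescoping product, without covering numbers, chaining, or limit theorems for the Kaplan–Meier estimator. The rate holds almost surely, the logarithm can be removed, and two assumptions on the censoring are unnecessary. We also obtain adaptation by splitting the sample, provided that the learning data are transformed without using the testing data.

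*Key words and phrases:* censored data, smoothing splines, strong consistency, rate of convergence, method of mixtures.

## 1 Introduction

### 1.1 Nonparametric regression with right censored data

Let $(X,Y,C),(X_1,Y_1,C_1),(X_2,Y_2,C_2),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R_+\times\mathbb R_+$. Put $Z_i:=\min\{Y_i,C_i\}$ and $\delta_i:=I_{[Y_i<C_i]}$. The regression function $m(x):=\mathbf E[Y\mid X=x]$ is to be estimated from $(X_i,Z_i,\delta_i)$, $i\le n$. An estimate $m_n$ is judged by its $\mathcal L_2$ error
$$\|m_n-m\|^2:=\int|m_n(x)-m(x)|^2\mu(dx),$$
where $\mu$ is the law of $X$.

### 1.2 Earlier results

For regression functions of smoothness $p$, the optimal rate is $n^{-2p/(2p+d)}$ (Stone (1982)). Smoothing splines with uncensored data and arbitrary $\mu$ were analysed by Kohler and Krzyżak (2001) and by Kohler, Krzyżak and Schäfer (2002).

Dippon and Winter (2006) extended this analysis to censored data. Their proof combines entropy bounds for Sobolev balls, three uniform deviation inequalities, and repeated peeling. For the Kaplan–Meier estimator it relies on the strong law of Stute and Wang (1993) and the rates of Chen and Lo (1997).

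For the related kernel ridge estimate with i.i.d. uncensored data, optimal rates follow from operator concentration (Caponnetto and De Vito (2007)) or from empirical process theory (Steinwart, Hush and Scovel (2009)). The shortest arguments known to us are the exchangeability proofs of Mourtada and Rosasco (2022) for ridge regression and of Mourtada, Vaškevičius and Zhivotovskiy (2021) for truncated least squares. These bound the expected error for i.i.d. responses. The present problem calls for almost sure statements, and each transformed response depends on the whole sample.

### 1.3 Regularity assumptions

Write $F(t):=\mathbf P[Y>t]$, $G(t):=\mathbf P[C>t]$ and $\tau_F:=\sup\{t:F(t)>0\}$. We assume:

**(RA1)** $X\in[0,1]^d$ a.s.

**(RA2)** $0\le Y\le L$ a.s. and $G(L)>0$ for a known $L\in(0,\infty)$.

**(RA3)** $C$ is independent of $(X,Y)$.

The case $L=0$ is trivial and is omitted. Dippon and Winter also require that $G$ be continuous and, for the rate of convergence, that
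$$-\int_0^{\tau_F}F(t)^{-p/(p+d)}\,dG(t)<\infty. \tag{1.1}$$
Neither condition is used here.

### 1.4 Discussion of the proof

Like Dippon and Winter, who follow Kohler (2002), we regard the effect of estimating $G$ as a measurement error in the responses. There are then two steps.

1. An exponential inequality for one fixed function is integrated over the Fourier coefficients of that function. This single integral controls both the noise and the passage from the empirical to the $\mathcal L_2(\mu)$ norm, uniformly over the whole Sobolev space (Lemma 5.1).
2. The transformed response that is $r$-th from the end of the ordered sample has error at most $n^{o(1)}/\sqrt r$. The squared errors therefore sum to $n^{o(1)}$ (Lemma 6.1). Condition (1.1) disappears because we bound this sum rather than its largest term.

The first step is a form of the method of mixtures; see de la Peña, Klass and Lai (2004), and Abbasi-Yadkori, Pál and Szepesvári (2011) for the determinant it produces. Gaussian averaging is applied to least squares and random quadratic forms by Audibert and Catoni (2011), Giulini (2015) and Oliveira (2016). Giulini also exploits the symmetry of the perturbation. Here that symmetry lets the truncated norm pass through the integral at the cost of a factor 2.

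The second step starts from the classical identity that the two product-limit estimators multiply to the empirical survival function. Kaplan–Meier bounds up to large order statistics appear in Csörgő (1996) and Giné and Guillou (1999). We prove the crude version that we need directly.

Besides two textbook facts on Sobolev spaces, stated in Appendix A, we use the following inequalities.

* *Hoeffding (1963).* A centred variable $\xi$ with values in an interval of length $l$ satisfies $\mathbf Ee^{t\xi}\le e^{t^2l^2/8}$. For independent variables of this kind, $\mathbf P[|\sum\xi_j|>u(\sum l_j^2)^{1/2}]\le2e^{-2u^2}$.
* *Dvoretzky–Kiefer–Wolfowitz, with the constant of Massart (1990).* The empirical distribution function of $j$ i.i.d. real variables differs from the true one by more than $u/\sqrt j$ in supremum norm with probability at most $2e^{-2u^2}$.
* *Hadamard.* The determinant of a positive definite matrix is at most the product of its diagonal entries.

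### 1.5 Outline

Section 2 defines the estimates and Section 3 states the results. Section 4 gives an error bound for arbitrarily perturbed responses, which is proved in Section 5. Section 6 applies it to censored data. Appendix A supplies a series expansion.

## 2 Definition of the estimate

### 2.1 Multivariate smoothing spline estimates (MSSE)

Let $k\in\mathbb N$ with $2k>d$. Let $W_k$ be the Sobolev space of continuous functions on $[0,1]^d$ whose weak derivatives up to order $k$ are square integrable. Put
$$J_k(f,g):=\sum_{\kappa_1+\dots+\kappa_d=k}\frac{k!}{\kappa_1!\cdots\kappa_d!}\int_{[0,1]^d}\partial^\kappa f\,\partial^\kappa g\,dx,\qquad J_k^2(f):=J_k(f,f).$$
For $v,w\in\mathbb R^n$ let $\langle v,w\rangle_n:=\frac1n\sum_{i\le n}v_iw_i$, with norm $\|\cdot\|_n$. In these expressions a function $f$ stands for the vector $(f(X_i))_{i\le n}$.

An *MSSE for the responses* $y\in\mathbb R^n$, with parameters $k$ and $\lambda>0$, is any minimizer of
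$$\|f-y\|_n^2+\lambda J_k^2(f)\qquad(f\in W_k). \tag{2.1}$$

### 2.2 MSSE for right censored data

Order the pairs $(Z_i,\delta_i)$ so that $Z_{(1)}\le\dots\le Z_{(n)}$, placing censored observations first within ties. The Kaplan–Meier estimator of $G$ is
$$G_n(t):=\prod_{i:\,Z_{(i)}\le t,\ \delta_{(i)}=0}\frac{n-i}{n-i+1}. \tag{2.2}$$
Fix $\alpha\in\mathbb R$. The transformation of Fan and Gijbels (1994) is
$$\hat Y_i:=(1+\alpha)\int_0^{Z_i}\frac{dt}{G_n(t)}-\alpha\frac{\delta_iZ_i}{G_n(Z_i)}\qquad(0/0:=0). \tag{2.3}$$
Let $Tf:=\max\{0,\min\{f,L\}\}$. The estimate of Dippon and Winter is
$$m_{n,(k,\lambda)}:=T\tilde m,$$
where $\tilde m$ is any measurably chosen MSSE for $\hat Y=(\hat Y_1,\dots,\hat Y_n)$.

Replacing $G_n$ by $G$ in (2.3) gives the unobservable responses
$$Y_i^*:=(1+\alpha)\int_0^{Y_i}\frac{I_{[C_i>t]}}{G(t)}\,dt-\alpha Y_i\frac{I_{[C_i>Y_i]}}{G(Y_i)}.$$
By (RA3), $\mathbf E[Y_i^*\mid X_i,Y_i]=Y_i$. Hence
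$$\mathbf E[Y_i^*\mid X_i]=m(X_i),\qquad |Y_i^*|\le A:=\frac{(1+2|\alpha|)L}{G(L)},\qquad L\le A. \tag{2.4}$$

### 2.3 Adaptation by splitting the sample

For $n\ge3$ let $n_1:=\lceil n/2\rceil$, $n_{\mathtt t}:=n-n_1$, and
$$K_n:=\{\lfloor d/2\rfloor+1,\dots,\lfloor d/2\rfloor+\lfloor(\ln n)^2\rfloor\},\qquad \Lambda_n:=\{2^{-j}\ln n:j=0,\dots,n\}.$$
For $(k,\lambda)\in K_n\times\Lambda_n$, compute the candidate $m_{n_1,(k,\lambda)}$ from the first $n_1$ observations alone, and thus with $G_{n_1}$. Let $m_n$ be a candidate $f$ that minimizes $\sum_{i=n_1+1}^n|f(X_i)-\hat Y_i|^2$, where the $\hat Y_i$ are given by (2.3).

## 3 Main results

Throughout this section (RA1)–(RA3) hold and $\alpha\in\mathbb R$ is arbitrary.

**Theorem 3.1 (Consistency)** *Let $2k>d$, $\lambda_n\to0$ and $n\lambda_n^{d/(2k)}\to\infty$. Then $\|m_{n,(k,\lambda_n)}-m\|^2\to0$ a.s.*

**Theorem 3.2 (Rate of convergence)** *Let $p\in\mathbb N$ with $2p>d$, and let $m\in W_p$ with $J_p^2(m)>0$. Fix $b_1>0$ and $s\ge0$, and put*
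$$\lambda_n:=b_1\left(\frac{(\ln n)^s}{n\,J_p^2(m)}\right)^{\frac{2p}{2p+d}},\qquad r_n:=\left(\frac{(\ln n)^s}{n}\right)^{\frac{2p}{2p+d}}J_p^2(m)^{\frac d{2p+d}}.$$
*There is a constant $B$, depending only on $p,d,A,b_1$, such that*
$$\limsup_{n\to\infty}\ r_n^{-1}\|m_{n,(p,\lambda_n)}-m\|^2\le B\quad a.s.$$

**Remark 3.1** It follows that $\mathbf P[\|m_{n,(p,\lambda_n)}-m\|^2>(B+1)r_n]\to0$. For $s=2$ this is the conclusion of Theorem 3.2 of Dippon and Winter, while $s=0$ gives Stone's rate exactly. Their Theorem 3.1 follows from ours, since they assume $n\lambda_n^{d/(2k)}/\ln n\to\infty$. In both theorems the estimate is exactly theirs.

**Theorem 3.3 (Adaptation)** *Let $p$ and $m$ be as in Theorem 3.2, and define $r_n$ with $s=0$. The estimate of Section 2.3 satisfies*
$$\limsup_{n\to\infty}\ r_n^{-1}\|m_n-m\|^2\le B\quad a.s.,$$
*where $B$ depends only on $p,d,A$.*

**Remark 3.2** Dippon and Winter split the sample after transforming it. Read literally, their candidates therefore involve $G_n$ and depend on the testing data. Their proof (Lemmas 5.2 and A.2 there), however, applies Bernstein's and Hoeffding's inequalities to the testing data with the candidates held fixed. This is justified when the candidates use the learning observations alone, as in Section 2.3. We do not prove adaptation for candidates built with $G_n$.

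## 4 MSSE with measurement errors in the responses

In this section and the next, $(X_i,Y_i^*)$ may be any i.i.d. pairs with $X_i\in[0,1]^d$ and $|Y_i^*|\le A$ whose regression function satisfies $0\le m\le L\le A$ $\mu$-a.e. The letter $c$ denotes constants depending only on $k$ and $d$.

**Theorem 4.1** *Let $2k>d$ and $0<\lambda_n\to0$. With probability one, the following holds for all sufficiently large $n$. For every $y\in\mathbb R^n$, every MSSE $\tilde m$ for $y$ with parameters $k,\lambda_n$, and every $f\in W_k$,*
$$\begin{aligned}\|T\tilde m-m\|^2\le{}&2\|f-m\|^2+64\|f-m\|_n^2+32\lambda_nJ_k^2(f)\\&+64\|y-Y^*\|_n^2+cA^2\,\frac{\lambda_n^{-d/(2k)}+\ln n}{n}.\end{aligned} \tag{4.1}$$

Since (4.1) holds for all $y$ at once, $y$ may depend on the sample in any way.

## 5 Proof of Theorem 4.1

Put $\varepsilon_i:=Y_i^*-m(X_i)$, $\beta:=1/(16A^2)$, and
$$\Psi(g):=\int\min\{g^2,A^2\}\,d\mu,\qquad Q_n(g):=\|g\|_n^2-4\langle\varepsilon,g\rangle_n.$$
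Fix a measurable function $g$. Hoeffding's bound, applied conditionally on $X_1$, and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\mathbf Ee^{-\beta g(X_1)^2+4\beta\varepsilon_1g(X_1)}\le\mathbf Ee^{-\beta g(X_1)^2/2}\le\mathbf Ee^{-\beta\min\{g(X_1)^2,A^2\}/2}\le1-\frac{\beta\Psi(g)}4 .$$
By independence,
$$\mathbf E\exp\big(n\beta[\tfrac14\Psi(g)-Q_n(g)]\big)\le1. \tag{5.1}$$
The following lemma makes this uniform in $g$.

**Lemma 5.1** *Let $\psi_1,\psi_2,\dots$ be measurable functions with $\sum_j\|\psi_j\|_\infty^2<\infty$. For $a\in\ell_2$, with norm $|a|$, put $g_a:=\sum_ja_j\psi_j$. Then*
$$M:=\sup_{a\in\ell_2}\big[\tfrac18\Psi(g_a)-Q_n(g_a)-|a|^2\big]\quad\text{satisfies}\quad\mathbf Ee^{n\beta M}\le\prod_j(1+\|\psi_j\|_\infty^2)^{1/2}.$$

PROOF OF LEMMA 5.1. The bracket is continuous in $a$. By monotone convergence it therefore suffices to take the supremum over $a\in\mathbb R^D$ for finite $D$. Define
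$$\Phi(z):=\tfrac14\Psi(g_z)-Q_n(g_z)-|z|^2,\qquad V:=\int_{\mathbb R^D}e^{n\beta\Phi(z)}dz,\qquad V_0:=\int_{\mathbb R^D}e^{-n\beta|z|^2}dz.$$
By (5.1) and Fubini's theorem, $\mathbf EV\le V_0$.

At every point, one of $|g_a+g_z|$ and $|g_a-g_z|$ is at least $|g_a|$. Hence $\Psi(g_{a+z})+\Psi(g_{a-z})\ge\Psi(g_a)$. Together with the parallelogram law this yields
$$\frac{\Phi(a+z)+\Phi(a-z)}2\ge\big[\tfrac18\Psi(g_a)-Q_n(g_a)-|a|^2\big]-\|g_z\|_n^2-|z|^2.$$
Moreover, for every $a$, a change of variables and the convexity of the exponential give
$$V=\int\frac{e^{n\beta\Phi(a+z)}+e^{n\beta\Phi(a-z)}}2\,dz\ge\int e^{n\beta(\Phi(a+z)+\Phi(a-z))/2}\,dz.$$
Combine the two displays and take the supremum over $a$. With $\Gamma:=(\langle\psi_j,\psi_l\rangle_n)_{j,l\le D}$ we obtain
$$V\ge e^{n\beta M}\int e^{-n\beta z^\top(\mathrm{Id}+\Gamma)z}dz=e^{n\beta M}\,V_0\,\det(\mathrm{Id}+\Gamma)^{-1/2}.$$
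Hadamard's inequality gives $\det(\mathrm{Id}+\Gamma)\le\prod_j(1+\|\psi_j\|_\infty^2)$. Now take expectations. □

PROOF OF THEOREM 4.1. Write $\lambda=\lambda_n$, and let $n$ be large, so that in particular $\lambda\le1$. Apply Lemma 5.1 to $\psi_j:=\phi_j/\sqrt\lambda$, where the $\phi_j$ are the functions of Lemma A.1. By part (i) of that lemma, Markov's inequality and the Borel–Cantelli lemma, a.s. for all large $n$,
$$M\le\rho_n:=\frac{c\lambda^{-d/(2k)}+2\ln n}{n\beta}.$$
By part (ii), a.s. for all large $n$, every $g\in W_k$ agrees on $\operatorname{supp}\mu$ with some $g_a$ for which $|a|^2\le\lambda\|g\|_n^2+\lambda J_k^2(g)$. All $X_i$ lie in $\operatorname{supp}\mu$ a.s. Consequently
$$\tfrac18\Psi(g)\le2\big[\|g\|_n^2+\lambda J_k^2(g)-2\langle\varepsilon,g\rangle_n\big]+\rho_n\qquad\text{for all }g\in W_k. \tag{5.2}$$

The rest is deterministic. Put $g:=\tilde m-f$ and $w:=(y-Y^*)+(m-f)$, so that $y-f=\varepsilon+w$. The derivative of (2.1) at $\tilde m$ in the direction $g$ vanishes, which means
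$$\begin{aligned}\|g\|_n^2+\lambda J_k^2(g)-\langle\varepsilon,g\rangle_n&=\langle w,g\rangle_n-\lambda J_k(f,g)\\&\le\tfrac12\big(\|w\|_n^2+\|g\|_n^2+\lambda J_k^2(f)+\lambda J_k^2(g)\big).\end{aligned}$$
Thus the bracket in (5.2) is at most $\|w\|_n^2+\lambda J_k^2(f)$, and
$$\Psi(g)\le32\|y-Y^*\|_n^2+32\|f-m\|_n^2+16\lambda J_k^2(f)+8\rho_n.$$
Finally, $\mu$-a.e.,
$$|T\tilde m-m|\le|T\tilde m-Tf|+|Tf-m|\le\min\{|g|,A\}+|f-m|.$$
Hence $\|T\tilde m-m\|^2\le2\Psi(g)+2\|f-m\|^2$, which proves (4.1). □

## 6 Proof of the main results

We begin with the error caused by estimating $G$.

**Lemma 6.1** *Under (RA2) and (RA3), for every $\eta>0$,*
$$S_n:=\sum_{i=1}^n|\hat Y_i-Y_i^*|^2=o(n^\eta)\quad a.s.$$

PROOF OF LEMMA 6.1. Fix $n\ge2$, and put $\gamma:=G(L)$ and $u:=\sqrt{2\ln n}\ge1$. Condition on $Y_1,\dots,Y_n$ and relabel so that $Y_1\ge\dots\ge Y_n$. The $C_j$ remain i.i.d., so the $\delta_j$ are independent with means $G(Y_j)\ge\gamma$.

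Let $H_i(t):=\#\{l\le i:C_l>t\}$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with probability at least $1-4n^{-3}$ we have, for all $i\le n$,
$$\sup_t|H_i(t)-iG(t)|\le u\sqrt i,\qquad\bigg|\sum_{j=i+1}^n\Big(\frac{\delta_j}{jG(Y_j)}-\frac1j\Big)\bigg|\le\frac u{\gamma\sqrt i}. \tag{6.1}$$
Assume (6.1) from now on.

*A telescoping product.* In the ordering of Section 2.2, arrange tied uncensored observations by decreasing label. This does not affect $G_n$. Define the *rank* of an observation as its position counted from the end. If observation $j$ is uncensored, those at or after it are the $l\le j$ with $C_l>Y_j$. Its rank is therefore $h_j:=H_j(Y_j)\le j$.

For $t\in[0,L]$ put
$$i:=\#\{j:Y_j\ge t\},\qquad R=R(t):=H_i(t)=\#\{j:Y_j\ge t,\ C_j>t\},$$
and suppose $R\ge1$. The observations counted by $R$ are the last $R$ in the ordering. The others are the censored ones with $Z_j\le t$ and the uncensored ones with $Y_j<t$. The latter form the set $U:=\{j>i:\delta_j=1\}$. By (2.2),
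$$\frac Rn=\prod_{h=R+1}^n\Big(1-\frac1h\Big)=G_n(t)\prod_{j\in U}\Big(1-\frac1{h_j}\Big).$$
Taking logarithms gives
$$\ln\frac{G_n(t)}{G(t)}=\ln\frac R{iG(t)}-\sum_{j\in U}\Big[\ln\Big(1-\frac1{h_j}\Big)+\frac1{jG(Y_j)}\Big]+\Big[\sum_{j\in U}\frac1{jG(Y_j)}-\ln\frac ni\Big]. \tag{6.2}$$

*The three terms.* Since $|\ln(a/b)|\le|a-b|/\sqrt{ab}$ for $a,b>0$, the first term is at most $u/\sqrt{\gamma R}$ in absolute value, by (6.1).

In the second term, $2\le h_j\le j$, so the $j$-th summand is bounded in absolute value by
$$\frac1{h_j^2}+\frac{|h_j-jG(Y_j)|}{h_j\,jG(Y_j)}\le\frac1{h_j^2}+\frac u{\gamma h_j\sqrt j}\le\frac{2u}{\gamma h_j^{3/2}}.$$
The $h_j$, $j\in U$, are distinct integers greater than $R$. These bounds therefore sum to at most $4u/(\gamma\sqrt R)$.

The third term is at most $u/(\gamma\sqrt i)+1/i$ in absolute value, by (6.1) and $|\sum_{j=i+1}^n1/j-\ln(n/i)|\le1/i$.

As $R\le i$, (6.2) now gives $|\ln(G_n(t)/G(t))|\le v/\sqrt R$ with $v:=7u/\gamma$. By convexity,
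$$\Big|\frac1{G_n(t)}-\frac1{G(t)}\Big|\le\frac{e^{v/\sqrt{R(t)}}-1}\gamma\le\frac{e^v}{\gamma\sqrt{R(t)}}. \tag{6.3}$$

*Summation.* Let observation $l$ have rank $r$. It is counted by $R(t)$ for $t<Z_l$, and also for $t=Z_l$ if $\delta_l=1$. For these $t$ we thus have $R(t)\ge r$. Since $Z_l\le L$, (2.3) and (6.3) yield $|\hat Y_l-Y_l^*|\le Ae^v/\sqrt r$. Hence, with probability at least $1-4n^{-3}$,
$$S_n\le A^2(1+\ln n)\exp\big(14\sqrt{2\ln n}/\gamma\big)=n^{o(1)}.$$
The Borel–Cantelli lemma completes the proof. □

By (2.4), Theorem 4.1 applies with $y=\hat Y$, and then $\|y-Y^*\|_n^2=S_n/n$.

PROOF OF THEOREM 3.1. Polynomials are dense in $\mathcal L_2(\mu)$. Given $\eta>0$, choose a polynomial $f$ with $\|f-m\|^2\le\eta$. By the strong law of large numbers, $\|f-m\|_n^2\to\|f-m\|^2$ a.s. The last three terms of (4.1) tend to zero a.s., by Lemma 6.1 and the conditions on $\lambda_n$. So the limit superior of the error is a.s. at most $66\eta$. Let $\eta\to0$ along a sequence. □

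PROOF OF THEOREM 3.2. Take $k=p$ and $f=m$ in (4.1). We have
$$\lambda_nJ_p^2(m)=b_1r_n,\qquad\frac{\lambda_n^{-d/(2p)}}n=\frac{b_1^{-d/(2p)}\,r_n}{(\ln n)^s}.$$
Since $nr_n$ grows at least like $n^{d/(2p+d)}$, Lemma 6.1 gives $(S_n+\ln n)/n=o(r_n)$ a.s. The claim follows with $B=32b_1+cA^2b_1^{-d/(2p)}$. □

PROOF OF THEOREM 3.3. For large $n$ we have $p\in K_n$, and some $\lambda_n\in\Lambda_n$ satisfies $r_n\le\lambda_nJ_p^2(m)\le2r_n$. Put $f_0:=m_{n_1,(p,\lambda_n)}$. Apply the preceding proof at sample size $n_1$, separately along even and odd $n$. It gives $\limsup r_n^{-1}\|f_0-m\|^2\le B'$ a.s., with $B'$ depending only on $p,d,A$.

Let the subscript $\mathtt t$ indicate averages over the testing data. Conditionally on the learning data, the candidates are fixed functions, and for large $n$ there are at most $n^2$ of them. For each candidate $f$ we have $|f-f_0|\le A$, so $\Psi(f-f_0)=\|f-f_0\|^2$. By (5.1), Markov's inequality and a union bound, with probability at least $1-n^{-2}$ all candidates satisfy
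$$\tfrac14\|f-f_0\|^2\le Q_{\mathtt t}(f-f_0)+\frac{4\ln n}{\beta n_{\mathtt t}}. \tag{6.4}$$
Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $\exp(n_{\mathtt t}\|f_0-m\|_{\mathtt t}^2/A^2)$ is at most $\exp(2n_{\mathtt t}\|f_0-m\|^2/A^2)$. Thus, with probability at least $1-n^{-2}$,
$$\|f_0-m\|_{\mathtt t}^2\le2\|f_0-m\|^2+\frac{2A^2\ln n}{n_{\mathtt t}}. \tag{6.5}$$
Both bounds therefore hold a.s. for all large $n$.

Put $g:=m_n-f_0$ and $w:=(\hat Y-Y^*)+(m-f_0)$. The choice of $m_n$ implies $\|g\|_{\mathtt t}^2\le2\langle\varepsilon+w,g\rangle_{\mathtt t}$, so
$$Q_{\mathtt t}(g)\le4\langle w,g\rangle_{\mathtt t}-\|g\|_{\mathtt t}^2\le4\|w\|_{\mathtt t}^2\le\frac{8S_n}{n_{\mathtt t}}+8\|f_0-m\|_{\mathtt t}^2.$$
By (6.4), (6.5) and Lemma 6.1, $\|g\|^2\le64\|f_0-m\|^2+o(r_n)$ a.s. As $\|m_n-m\|^2\le2\|g\|^2+2\|f_0-m\|^2$, the theorem holds with $B=130B'$. □

## A A series expansion

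Write $\|\cdot\|_{W_k}$ for the Sobolev norm. We use two standard facts.

* *Poincaré inequality* (Brenner and Scott (2008), Section 4.3). For each $g\in W_k$ there is a polynomial $P$ of degree less than $k$ with $\|g-P\|_{W_k}^2\le cJ_k^2(g)$.
* *Extension* (Stein (1970), Chapter VI, followed by a smooth cutoff). Each $h\in W_k$ extends to a function supported in $(-\pi,\pi)^d$ whose Sobolev norm of order $k$ is at most $c\|h\|_{W_k}$.

**Lemma A.1** *Let $2k>d$. There are continuous functions $\phi_1,\phi_2,\dots$ on $[0,1]^d$, depending only on $k,d,\mu$, with the following properties.*

*(i) $\sum_j\|\phi_j\|_\infty^2<\infty$, and $\sum_j\ln(1+\|\phi_j\|_\infty^2/\lambda)\le c\lambda^{-d/(2k)}$ for all sufficiently small $\lambda>0$.*

*(ii) A.s. for all large $n$, every $g\in W_k$ agrees on $\operatorname{supp}\mu$ with a series $\sum_ja_j\phi_j$ such that $\sum_ja_j^2\le\|g\|_n^2+J_k^2(g)$.*

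PROOF OF LEMMA A.1. List the real trigonometric basis of $[-\pi,\pi]^d$ as $\chi_1,\chi_2,\dots$, with $\|\chi_j\|_\infty=1$, in order of nondecreasing length of the frequency $\omega_j\in\mathbb Z^d$. Then $j\le(1+2|\omega_j|)^d$.

Given $g$, choose $P$ by the Poincaré inequality, extend $g-P$, and expand the extension in this basis. By Parseval's identity, there is a constant $c_0=c_0(k,d)$ such that
$$g-P=\sum_ja_j\,c_0j^{-k/d}\chi_j,\qquad\sum_ja_j^2\le\tfrac12J_k^2(g). \tag{A.1}$$
Since $2k>d$, the Cauchy–Schwarz inequality shows that the series converges uniformly and that $\|g-P\|_\infty^2\le c_1^2J_k^2(g)$ for some $c_1=c_1(k,d)\ge1$.

Choose polynomials $q_1,\dots,q_N$ forming an orthonormal basis of the subspace of $\mathcal L_2(\mu)$ spanned by the polynomials of degree less than $k$. Then $P=\sum_lt_lq_l$ holds $\mu$-a.e., and by continuity on all of $\operatorname{supp}\mu$. By the strong law of large numbers, the matrix $(\langle q_j,q_l\rangle_n)$ tends to the identity a.s. Hence, from some $n$ on that does not depend on $g$,
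$$\sum_lt_l^2\le2\|P\|_n^2\le4c_1^2\big(\|g\|_n^2+J_k^2(g)\big). \tag{A.2}$$

Let $(\phi_j)$ consist of the $N$ functions $3c_1q_l$ and the functions $c_0j^{-k/d}\chi_j$. Then (ii) follows from (A.1) and (A.2), and square summability follows from $2k>d$. The trigonometric functions contribute to the second sum in (i) at most
$$\int_0^\infty\ln\big(1+c_0^2x^{-2k/d}/\lambda\big)dx=\lambda^{-d/(2k)}\int_0^\infty\ln\big(1+c_0^2x^{-2k/d}\big)dx,$$
and the last integral is finite. The $N$ polynomials contribute $O(\ln(1/\lambda))$, which is at most $\lambda^{-d/(2k)}$ for small $\lambda$. □
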